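# Fair Graphs from Biased Data: Recovering Locally Separated Graphical Models under Arbitrary Within-Group Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a Gaussian graphical model (GGM) on $p$ nodes can be recovered from data that are biased with respect to a binary sensitive attribute. The bias may change every variance and every within-group covariance. Only covariances across the two groups are assumed intact. In this setting Fair GLASSO can be inconsistent for every choice of its tuning parameters, but we show that the bias can still be removed. Suppose that the model has bounded spectrum and edge weights bounded away from zero. Suppose also that each node is appreciably correlated with three nodes of the other group, which lie far apart once that node is deleted. Then a polynomial-time algorithm recovers the entire graph from $O(\log p)$ sub-Gaussian samples, and it estimates the partial correlations at the rate known for clean data. No sign, incoherence or weak-coupling condition is needed. For graphs of minimum degree three and large enough girth, we also show that the required sample size is, up to a factor $\log p$, exponential in the largest distance from a node to the other group.

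## 1 Introduction

GGMs are widely used to infer relationships among people, institutions and biological units. When nodes carry a sensitive attribute, the data often reflect influences shared only within a group. A graph fitted to such data reports these influences as edges, and it can look segregated even when the true relationships are fair.

Navarro, Rey, Buciulea, Marques and Segarra [1] defined demographic parity (DP) for graphical models and proposed Fair GLASSO, which adds a bias penalty to the graphical lasso. A central aim of their work is to learn from biased data. Their simulations show that the penalty helps when the true graph is fair, although the error still grows with the bias in the data. Their error bound, however, assumes that the samples come from the very model being estimated. Two questions remain. *Can the true graph be recovered from biased data, however strong the bias?* And *how does the fairness of the true graph affect the cost of recovering it?*

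We answer both for locally separated models and for bias that acts within groups. Such bias has order $p^2$ free parameters and need not be sparse or of low rank. It corrupts at least half of the covariance matrix, including the entry of every within-group edge that we wish to find. Our contributions are as follows.

- We show that *bias penalties do not suffice*. Fair GLASSO can have error of order $\sqrt p$ with infinitely many samples and the best possible tuning.
- We give a *polynomial-time estimator that removes the bias*. It requires bounded spectrum, a lower bound on edge weights, and three well-separated correlated nodes in the other group for each node. It recovers the graph exactly and the partial correlations at rate $\sqrt{(\log p)/n}$.
- We show that *segregation sets the cost of debiasing*. On graphs of minimum degree three and large enough girth, our upper and lower bounds on the sample size are both exponential in the largest distance from a node to the other group.
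- We verify the assumptions for *three families of graphs*. One of them permits any within-group graphs of moderate degree and includes sparse Erdős–Rényi graphs.

### 1.1 Notation

The node set $[p]$ is divided into two known groups $\mathcal A$ and $\mathcal B$. Nodes in different groups are *opposite*. For a graph $\mathcal G$, let $d_v(u,w)$ be the distance from $u$ to $w$ after deleting the node $v$. The norms $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ of a matrix are the spectral, Frobenius and largest-entry norms. We write
$$\Sigma_{uw|v}:=\Sigma_{uw}-\Sigma_{uv}\Sigma_{vw}/\Sigma_{vv},\qquad \operatorname{gm}(x,y):=\operatorname{sign}(x)\sqrt{|xy|}.$$
The letters $C$ and $c$ denote positive absolute constants, which may change between occurrences.

## 2 Gaussian Graphical Models and Biased Data

The true model is $\mathcal N(0,\Sigma_0)$, with precision matrix $\Theta_0=\Sigma_0^{-1}$. Its graph $\mathcal G=([p],\mathcal E)$ joins distinct nodes $i,j$ when $[\Theta_0]_{ij}\ne0$. The eigenvalues of $\Sigma_0$ lie in $[\underline k,\bar k]$, and $\chi:=\bar k/\underline k$.

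**Definition 1.** A random vector $x\in\mathbb R^p$ is a *biased observation* of $\Theta_0$ with scale $\sigma\ge1$ if each coordinate has sub-Gaussian norm at most $\sigma$ and
$$\mathbb E[x_ix_j]=[\Sigma_0]_{ij}\qquad\text{for all opposite } i,j .$$

We observe $n$ independent copies of $x$, and $\hat\Sigma$ is their empirical second-moment matrix. The main example is *additive bias*, $x=y+\xi$, where $y\sim\mathcal N(0,\Sigma_0)$, $\xi_{\mathcal A}$ and $\xi_{\mathcal B}$ are centered and independent. The covariance of $\xi$ inside each group is arbitrary.

Another example replaces each sample, with any probability $\beta<1$, by a draw from a centered sub-Gaussian law under which the groups are uncorrelated. Definition 1 then holds for $(1-\beta)\Sigma_0$, which has the same graph and partial correlations. If the attribute takes more than two values, pooling its groups into two preserves the definition.

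Multiplying the variables in $\mathcal A$ by $t$ and those in $\mathcal B$ by $1/t$ changes no across-group covariance, so the scale of $\Theta_0$ cannot be identified. We therefore estimate $\mathcal G$ and the normalized precision matrix
$$[\Pi_0]_{ij}:=[\Theta_0]_{ij}\big/\sqrt{[\Theta_0]_{ii}[\Theta_0]_{jj}},$$
whose off-diagonal entries are the negated partial correlations.

### 2.1 Limits of Bias Penalties

The metric $H$ of [1] compares average edge weights within and across groups. The node-wise metric $H_{\rm node}$ vanishes exactly when
$$\frac1{|\mathcal A|}\sum_{j\in\mathcal A\setminus\{i\}}\Theta_{ij}=\frac1{|\mathcal B|}\sum_{j\in\mathcal B\setminus\{i\}}\Theta_{ij}\qquad\text{for every } i. \tag{1}$$
Given a covariance matrix $\Gamma$, Fair GLASSO computes
$$\Theta^*\in\operatorname*{argmin}_\Theta\ \operatorname{tr}(\Gamma\Theta)+\Phi(\Theta), \tag{2}$$
where $\Phi$ collects the log-determinant, the penalties and the constraints. For either metric and any tuning, $\Phi$ is invariant under permutations of the nodes within groups. This property alone prevents debiasing.

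**Proposition 1.** *Let $W$ be the within-group, off-diagonal part of $\Theta_0$, and suppose that $\|W\|_F\ge4/\underline k$. There is an additive Gaussian bias, whose covariance has spectral norm at most $8\chi p/(\underline k\|W\|_F^2)$, with the following property. For $\Gamma=\operatorname{Cov}(x)$ and every invariant $\Phi$, every solution of (2) satisfies $\|\Theta^*-\Theta_0\|_F\ge\|W\|_F/3$.*

With order $p$ within-group edges of constant strength and a bounded spectrum, a bounded bias thus causes error of order $\sqrt p$. Moreover, no method can succeed on the strength of fairness alone.

**Proposition 2.** *For every even $p\ge18$ there are two 8-regular precision matrices, both satisfying (1) and with spectrum in $[1/2,3/2]$, that have no within-group edge in common and yield identically distributed data under suitable additive Gaussian biases.*

Both propositions are proved in Appendix E. The second shows that some structural assumption is necessary.

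## 3 Debiasing by Witnesses

### 3.1 Within-Group Dependence from Across-Group Covariances

Let $a$ and $j$ belong to the same group, and let $w$ be an opposite node correlated with $a$. If every short path from $w$ to $j$ passes through $a$, then
$$\frac{[\Sigma_0]_{jw}}{[\Sigma_0]_{aw}}\approx\frac{[\Sigma_0]_{ja}}{[\Sigma_0]_{aa}}. \tag{3}$$
This is the classical instrumental-variable ratio. Its left side is unaffected by the bias, and its right side is a within-group regression coefficient.

The difficulty is to find $w$. The graph is unknown, and the usual test of conditional independence involves the corrupted entries. We instead search for a third node $i$ in the group of $a$, and numbers $\beta$ and $\lambda\neq0$, such that
$$[\Sigma_0]_{j\cdot}-\beta[\Sigma_0]_{a\cdot}\qquad\text{and}\qquad[\Sigma_0]_{i\cdot}-\lambda[\Sigma_0]_{a\cdot}$$
have nearly disjoint supports on the opposite group. Under our assumptions, positive definiteness leaves only two possible values of $\beta$, up to small errors. The one of smaller modulus is the right side of (3). A final iteration removes the approximation error caused by long cycles.

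### 3.2 Theoretical Analysis

Our assumptions use a parameter $\Lambda\ge2$ and a length $L$. Both may depend on $p$.

**AS1** (Bounded spectrum). $1/\Lambda\le\underline k\le\bar k\le\Lambda$.

**AS2** (Detectable edges). $|[\Theta_0]_{ij}|\ge1/\Lambda$ for every edge $\{i,j\}$.

**AS3** (Local separation). Every node $v$ has three opposite nodes $w_1,w_2,w_3$, called its *witnesses*, such that $|[\Sigma_0]_{vw_k}|\ge1/\Lambda$ and $d_v(w_k,w_l)>L$ for $k\ne l$.

The first two assumptions are customary for graph selection from clean data. The third says that each node reaches the other group in three locally separate directions. The witnesses are unknown and need not be neighbors of $v$. The graph may contain cliques, lattices and weights of either sign. Our main result is proved in Appendix B.

**Theorem 1.** *Let AS1 to AS3 hold with $L\ge C\chi\log\Lambda$. Suppose that we have $n\ge\Lambda^C\sigma^4\log p$ biased observations with scale $\sigma$. With probability at least $1-1/p$, Algorithm 1 returns the true graph $\mathcal G$ and a matrix $\hat\Pi$ such that*
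$$\|\hat\Pi-\Pi_0\|_{\max}\le\Lambda^C\sigma^2\sqrt{\frac{\log p}{n}},\qquad \|\hat\Pi-\Pi_0\|_F\le\Lambda^C\sigma^2\sqrt{\frac{|\mathcal E|\log p}{n}} . \tag{4}$$
*The algorithm runs in time polynomial in $p$ and $n$.*

For fixed $\Lambda$ and $\sigma$, these are the usual rates for clean data [3, 4]. The bias enters only through $\sigma$, and the error tends to zero as $n$ grows, even when $L$ is a constant.

We next relate the sample size to fairness. Define the *segregation depth*
$$h:=\max_{v}\ \min\{\operatorname{dist}_{\mathcal G}(v,w): w\text{ is opposite to }v\}.$$
Thus $h-1$ is the radius of the largest ball that contains only one group. The following result is proved in Appendix C.

**Theorem 2.** *Let AS1 and AS2 hold. Suppose that $\mathcal G$ has minimum degree at least three, depth $h<\infty$, and girth at least $C\chi h\log\Lambda$.*

*(a) Algorithm 1, run with $\Lambda^{10h}$ in place of $\Lambda$, recovers $\mathcal G$ with probability at least $1-1/p$ from any biased observations with scale $\sigma$, provided that*
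$$n\ge\Lambda^{Ch}\sigma^4\log p .$$

*(b) Consider the models obtained from $\Theta_0$ by permuting nodes within groups, and additive Gaussian biases with covariance at most $2\bar kI$. An estimator that recovers the graph with probability at least $0.9$ in all these cases needs*
$$n\ge c\max\{e^{2h/\chi},\ \log p\}.$$

For fixed $\Lambda$ and a fixed $\sigma$ large enough to allow the biases in (b), the optimal sample size therefore satisfies $\log n\asymp h+\log\log p$. The lower bound holds for each such graph, even if the estimator knows the weighted graph up to relabeling. With clean data, $O(\log p)$ samples suffice whatever the value of $h$ [4]. The exponential cost therefore arises only when bias and segregation occur together.

### 3.3 Algorithmic Implementation

Set $\eta=\Lambda^{-C_0}$ for a sufficiently large absolute constant $C_0$. Call an opposite pair $(u,w)$ *strong* if $|\hat\Sigma_{uw}|\ge1/(2\Lambda)$. The algorithm needs only $\Lambda$, $n$ and the across-group entries of $\hat\Sigma$.

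**Algorithm 1.** Debiasing by witnesses.

1. *Within-group correlations.* Let $a\ne j$ be in the same group. For every third node $i$ in that group and all strong pairs $(a,w)$ and $(a,w')$, put $\beta=\hat\Sigma_{jw}/\hat\Sigma_{aw}$ and $\lambda=\hat\Sigma_{iw'}/\hat\Sigma_{aw'}$. Accept $\beta$ if $|\lambda|\ge\Lambda^{-5}$ and
$$\min\{|\hat\Sigma_{jy}-\beta\hat\Sigma_{ay}|,\ |\hat\Sigma_{iy}-\lambda\hat\Sigma_{ay}|\}\le\eta^{1/2}\quad\text{for all } y \text{ opposite to } a. \tag{5}$$
Let $\hat\beta_{j|a}$ be an accepted value of least modulus, and let $\hat\beta_{a|a}=1$. Set $\hat R_{aj}=\operatorname{gm}(\hat\beta_{j|a},\hat\beta_{a|j})$ and $\hat R_{aa}=1$.

2. *Across-group correlations.* For opposite $a,b$, find $i\ne a$ such that $(i,b)$ is strong and
$$\min\{|\hat\Sigma_{ui}-\hat\beta_{u|b}\hat\Sigma_{bi}|,\ |\hat\Sigma_{ua}-\hat\beta_{u|b}\hat\Sigma_{ba}|\}\le\eta^{1/4}\quad\text{for all } u \text{ in the group of } b. \tag{6}$$
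Set $\hat R_{ab}=\operatorname{gm}(\hat\Sigma_{ab},\ \hat\beta_{i|a}/\hat\Sigma_{ib})$.

3. *Graph selection.* As in CLIME [4], let column $k$ of $\hat\Omega$ minimize $\|\omega\|_1$ subject to $\|\hat R\omega-e_k\|_\infty\le\eta^{1/8}$. For $i<j$, declare an edge when $|\hat\Omega_{ij}|\ge\Lambda^{-2}/2$, and give it the weight $\pi^{(0)}_{ij}=\hat\Omega_{ij}/(\hat\Omega_{ii}\hat\Omega_{jj})^{1/2}$.

4. *Refinement.* Let $\Pi(\pi)$ be the symmetric matrix with unit diagonal and edge weights $\pi$. Let $F$ be the explicit map from across-group covariances to edge weights defined in Appendix B.3. Repeat
$$\pi^{(t+1)}=\pi^{(t)}+F(\hat\Sigma)-F\big(\Pi(\pi^{(t)})^{-1}\big)$$
for $T=\lceil\log_2n\rceil$ iterations. Return the graph and $\hat\Pi=\Pi(\pi^{(T)})$.

Steps 1 and 2 enumerate tuples of at most six nodes. Step 3 solves $p$ linear programs. Step 4 uses shortest paths, spanning trees and matrix inversions. The running time is therefore polynomial, with an exponent that depends on neither $\Lambda$ nor $L$.

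## 4 Applications to Fair Graphs

We now apply the theorems to node-wise parity, to attributes assigned independently of the graph, and to random across-group ties. The proof is in Appendix D.

**Corollary 1.** *Let AS1 and AS2 hold, and suppose that we have $n$ biased observations with scale $\sigma$. In each case below, Algorithm 1, run with a suitable power of $\Lambda$, recovers $\mathcal G$ with probability tending to one as $p\to\infty$.*

*(i) $H_{\rm node}(\Theta_0)=0$, all edge weights have the same sign, the minimum degree is at least three, the girth is at least $C\chi\log\Lambda$, and $n\ge\Lambda^C\sigma^4\log p$.*

*(ii) The groups are assigned by independent fair coins, the minimum degree is at least three, the girth is at least $C\chi\log\Lambda\log\log p$, and $n\ge\sigma^4(\log p)^{C\log\Lambda}$.*

*(iii) The groups have equal size and carry arbitrary graphs of maximum degree at most $D$. Each opposite pair is joined independently with probability $d/p$, where $3\log p\le d\le D$. Moreover, $\chi\log\Lambda\log D\le c\log p$ and $n\ge\Lambda^C\sigma^4\log p$.*

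In (iii) the weights may be chosen after the graph is drawn. This case includes Erdős–Rényi graphs with edge probability $d/p$ in the stated range, whose edges satisfy DP in the sense of [1]. If $\chi$ and $\sigma$ are bounded and $D$ and $\Lambda$ are polylogarithmic in $p$, then polylogarithmically many samples suffice.

## 5 Conclusion

In a well-conditioned, locally separated GGM, the covariances across two groups determine the dependence structure inside each group. They do so stably enough to permit efficient estimation at the clean-data rate. On graphs of large girth and minimum degree three, the cost of this recovery is exponential in the depth of segregation. For these graphs, fairness has a statistical benefit: ties across groups allow the model to be learned when within-group measurements cannot be trusted. Appendix F discusses the limits of these results.

## Broader Impact

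Under our assumptions, the estimator separates disparities in the underlying model from those introduced by within-group bias. If the true graph is unfair, the estimate will show it. Whether across-group covariances can be trusted must be judged in each application.

## References

[1] M. Navarro, S. Rey, A. Buciulea, A. G. Marques, S. Segarra. Fair GLASSO: Estimating fair graphical models with unbiased statistical behavior. arXiv:2406.09513, 2024.

[2] M. Navarro, A. Buciulea, S. Rey, A. G. Marques, S. Segarra. Estimating fair graphs from graph-stationary data. arXiv:2510.07536, 2025.

[3] A. Rothman, P. Bickel, E. Levina, J. Zhu. Sparse permutation invariant covariance estimation. *Electron. J. Stat.*, 2008.

[4] T. Cai, W. Liu, X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *JASA*, 2011.

[5] V. Chandrasekaran, P. Parrilo, A. Willsky. Latent variable graphical model selection via convex optimization. *Ann. Statist.*, 2012.

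[6] K. Wang, A. Franks, S.-Y. Oh. Learning Gaussian graphical models with latent confounders. arXiv:2105.06600, 2021.

[7] C. Peng, X. Shen. Robust latent variable graphical models: Exact recovery and fundamental limits. arXiv:2610.27010, 2026.

[8] M. Janzamin, A. Anandkumar. High-dimensional covariance decomposition into sparse Markov and independence domains. arXiv:1206.6382, 2012.

[9] A. Katiyar, J. Hoffmann, C. Caramanis. Robust estimation of tree structured Gaussian graphical models. *ICML*, 2019.

[10] A. Zahin, R. Anguluri, L. Sankar, O. Kosut, G. Dasarathy. Robust model selection of Gaussian graphical models. arXiv:2211.05690, 2022.

[11] G. Vinci, G. Dasarathy, G. Allen. Graph quilting: Graphical model selection from partially observed covariances. arXiv:1912.05573, 2019.

[12] A. Dress, K. Huber, M. Steel. 'Lassoing' a phylogenetic tree I: Basic properties, shellings, and covers. arXiv:1102.0309, 2011.

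[13] A. Anandkumar, V. Tan, F. Huang, A. Willsky. High-dimensional Gaussian graphical model selection: Walk summability and local separation criterion. *JMLR*, 2012.

[14] A. Anandkumar, R. Valluvan. Learning loopy graphical models with latent variables: Efficient methods and guarantees. *Ann. Statist.*, 2013.

[15] M. Kuroki, J. Pearl. Measurement bias and effect restoration in causal inference. *Biometrika*, 2014.

[16] S. Demko, W. Moss, P. Smith. Decay rates for inverses of band matrices. *Math. Comp.*, 1984.

[17] D. A. Tarzanagh, L. Balzano, A. Hero. Fair community detection and structure learning in heterogeneous graphical models. arXiv:2112.05128, 2021.

[18] Z. Zhou, D. A. Tarzanagh, B. Hou, Q. Long, L. Shen. Fairness-aware estimation of graphical models. arXiv:2408.17396, 2024.

[19] A. Blum, K. Stangl. Recovering from biased data: Can fairness constraints improve accuracy? *FORC*, 2020.

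[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Related Work

### A.1 Graph Estimation

Earlier guarantees for GGMs with an unknown confounding component take that component to be of low rank [5–7], sparse [8] or diagonal [9, 10]. Within-group bias need be none of these. For diagonal noise on general graphs, [10] recovers an equivalence class that leaves the edges inside biconnected blocks undetermined. Graph quilting [11] learns from a collection of principal submatrices of the covariance. In our setting no principal submatrix is reliable.

The closest identifiability result that we know is due to Dress, Huber and Steel [12]. They characterize when the distances between two parts of a leaf set determine the shape of a tree, and they identify the additive form of our scale ambiguity. We treat graphs with cycles, where correlations need not define a metric, and we give finite-sample guarantees.

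Several of our tools are established. Local separation and girth conditions were used for graph selection in [13, 14]. Ratios such as (3) are standard for instruments and proxies [15]. Lemma 1 is a version of the decay estimate in [16], and Step 3 is CLIME [4]. To our knowledge, the tests (5) and (6), the resulting recovery theorem and the dependence on segregation depth are new.

### A.2 Fairness on Graphs

The methods of [1, 2] penalize or constrain the bias of the estimate and bound the accuracy that this costs. Other work on graphical models seeks fair communities [17] or balances losses across groups of samples [18]. For classification, Blum and Stangl [19] showed that fairness constraints can undo certain biases in training data. We pursue the analogous goal for graphs, where Proposition 1 shows that a different method is required.

## B Proof of Theorem 1

Write $\Sigma=\Sigma_0$ and $\Theta=\Theta_0$, and let $R$ be the correlation matrix of $\Sigma$. In this appendix, $x\lesssim y$ and $x=O(y)$ mean $|x|\le\Lambda^cy$ for an absolute constant $c$ that does not depend on $C_0$. We take $C_0$ large compared with these finitely many constants.

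Let $\varepsilon$ be the largest value of $|\hat\Sigma_{ij}-\Sigma_{ij}|$ over opposite pairs. Each product $x_ix_j$ has sub-exponential norm at most $\sigma^2$. Bernstein's inequality [20, Section 2.8] therefore gives
$$\mathbb P(|\hat\Sigma_{ij}-\Sigma_{ij}|>\sigma^2t)\le2e^{-cn\min(t,t^2)}.$$
By a union bound, $\varepsilon\le C\sigma^2\sqrt{(\log p)/n}$ with probability at least $1-1/p$. Choosing the constant of Theorem 1 after $C_0$, we may assume that
$$\varepsilon\le\eta,\qquad 2\Lambda e^{-L/(16\chi)}\le\eta. \tag{7}$$
The rest of the proof is deterministic.

All entries of $\Sigma$ and $\Theta$ have modulus at most $\Lambda$. All variances and conditional variances are at least $1/\Lambda$. Each row of $\Theta$ has Euclidean norm at most $\Lambda$, so by AS2 every degree is at most $\Lambda^4$. A node forms a strong pair with each of its witnesses, and every strong pair has $|\Sigma_{uw}|\gtrsim1$.

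### B.1 Two lemmas

We allow complex weights in the first lemma because Step 4 is analyzed by Cauchy's estimate.

**Lemma 1.** *Let $\Theta'$ be a complex symmetric matrix supported on the edges and the diagonal, with $\|\Theta'-\Theta\|_2\le1/(2\bar k)$. For every $U\subseteq[p]$, the matrix $\Theta'_{UU}$ is invertible and*
$$\big|[(\Theta'_{UU})^{-1}]_{uw}\big|\le2\bar k\,e^{-m/(2\chi)},$$
*where $m$ is the distance from $u$ to $w$ in the subgraph induced on $U$. In particular, under (7), the matrix $\Sigma'=(\Theta')^{-1}$ satisfies*
$$|\Sigma'_{uw|v}|\le\eta\qquad\text{whenever } d_v(u,w)>L/8. \tag{8}$$

*Proof.* The matrix $J=I-\underline k\Theta'_{UU}$ has spectral norm at most $1-1/(2\chi)$. Hence $(\Theta'_{UU})^{-1}=\underline k\sum_{t\ge0}J^t$. The $(u,w)$ entry of $J^t$ vanishes for $t<m$, and summing the remaining terms gives the bound. For $U=[p]\setminus\{v\}$, block inversion shows that the $(u,w)$ entry of the inverse is $\Sigma'_{uw|v}$. ∎

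If $d_v(u,u')>L/4$, every $y\neq v$ is at $d_v$-distance more than $L/8$ from $u$ or from $u'$. Also, $\Sigma_{uv|v}=0$. Therefore
$$\min\{|\Sigma_{uy|v}|,|\Sigma_{u'y|v}|\}\le\eta\quad\text{for all } y,\qquad\text{if } d_v(u,u')>L/4. \tag{9}$$

**Lemma 2.** *Let $\mathcal T$ be a set of at most three nodes, and let $v\in\mathcal T$. Some witness $w$ of $v$ has $d_v(w,u)>L/2$ for all $u\in\mathcal T\setminus\{v\}$. For this $w$, every function $f(y)=\sum_{u\in\mathcal T}c_u\Sigma_{uy}$ with $|c_u|\lesssim1$ satisfies*
$$|f(v)|\lesssim|f(w)|+\eta .$$

*Proof.* By AS3, a node is within $d_v$-distance $L/2$ of at most one witness of $v$. So at most two witnesses are excluded. For a remaining one, (8) gives $f(w)=(\Sigma_{vw}/\Sigma_{vv})f(v)+O(\eta)$, and $|\Sigma_{vw}/\Sigma_{vv}|\ge\Lambda^{-2}$. ∎

### B.2 Recovering the graph

Fix $a\ne j$ in the same group, and put $\beta^*=\Sigma_{ja}/\Sigma_{aa}$.

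**Step 1 accepts a correct value.** By Lemma 2, choose successively

- a witness $w$ of $a$ with $d_a(w,j)>L/2$,
- a witness $i$ of $w$ with $d_w(i,a)>L/2$,
- a witness $w'$ of $a$ with $d_a(w',i)>L/2$.

The node $i$ is in the group of $a$ and differs from $a$. By (8), $\Sigma_{ia}=\Sigma_{iw}\Sigma_{wa}/\Sigma_{ww}+O(\eta)$. This has two consequences:
$$|\Sigma_{ia}/\Sigma_{aa}|\ge\Lambda^{-4}-O(\eta),\qquad \Sigma_{iw|a}=\frac{\Sigma_{iw}}{\Sigma_{ww}}\,\Sigma_{ww|a}+O(\eta).$$
The second gives $|\Sigma_{iw|a}|\ge\Lambda^{-3}-O(\eta)>\eta$, so $d_a(i,w)\le L/8$ by (8). It follows that $d_a(i,j)>L/4$, and in particular $i\ne j$.

For these nodes, (8) gives $\beta=\beta^*+O(\eta)$ and $\lambda=\Sigma_{ia}/\Sigma_{aa}+O(\eta)$. Hence $|\lambda|\ge\Lambda^{-5}$. The two differences in (5) are $\Sigma_{jy|a}+O(\eta)$ and $\Sigma_{iy|a}+O(\eta)$, so (9) shows that $\beta$ is accepted. Consequently
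$$|\hat\beta_{j|a}|\le|\beta^*|+O(\eta). \tag{10}$$

**The smallest accepted value is correct.** Now let $\beta=\hat\beta_{j|a}$, and let $i$ and $\lambda$ be a node and a number with which it was accepted. Then $|\beta|,|\lambda|,|\lambda|^{-1}\lesssim1$. Define, on all nodes,
$$f(y)=\Sigma_{jy}-\beta\Sigma_{ay},\qquad g(y)=\Sigma_{iy}-\lambda\Sigma_{ay}.$$
By (5), $\min\{|f(y)|,|g(y)|\}\lesssim\eta^{1/2}$ on the opposite group. Applying Lemma 2 at each node of $\mathcal T=\{a,i,j\}$ yields a number $\zeta\lesssim\eta^{1/2}$ such that
$$\min\{|f(y)|,|g(y)|\}\le\zeta\qquad\text{for } y\in\{a,i,j\}. \tag{11}$$

By (10),
$$f(j)\ge\Sigma_{jj}-|\beta||\Sigma_{aj}|\ge\Sigma_{jj|a}-O(\eta)>\zeta,$$
so $|g(j)|\le\zeta$. We claim that $|f(a)|\lesssim\zeta$. By (11), it is enough to consider the case $|g(a)|\le\zeta$. Positive definiteness gives
$$g(i)-\lambda g(a)=(e_i-\lambda e_a)^\top\Sigma\,(e_i-\lambda e_a)\ge1/\Lambda .$$
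Hence $g(i)>\zeta$, and (11) forces $|f(i)|\le\zeta$. Symmetry of $\Sigma$ gives
$$f(i)-\lambda f(a)=(e_j-\beta e_a)^\top\Sigma\,(e_i-\lambda e_a)=g(j)-\beta g(a).$$
The three values $f(i)$, $g(j)$ and $g(a)$ have modulus at most $\zeta$, which proves the claim. Since $f(a)=\Sigma_{aa}(\beta^*-\beta)$, we obtain
$$\hat\beta_{j|a}=\Sigma_{ja}/\Sigma_{aa}+O(\eta^{1/2}). \tag{12}$$

**Across-group pairs.** Fix opposite $a,b$. By (12), the two differences in (6) are $\Sigma_{ui|b}$ and $\Sigma_{ua|b}$, up to $O(\eta^{1/2})$. Lemma 2 provides a witness $i$ of $b$ with $d_b(i,a)>L/2$, and this node passes the test by (9).

Conversely, let $i$ be any node that passes. The functions $u\mapsto\Sigma_{ui|b}$ and $u\mapsto\Sigma_{ua|b}$ are combinations of rows $i,a,b$ of $\Sigma$ with coefficients $O(1)$. The witnesses of $i$ lie in the group of $b$. So Lemma 2 at $v=i$ gives
$$\min\{\Sigma_{ii|b},|\Sigma_{ia|b}|\}\lesssim\eta^{1/4}.$$
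The first quantity is at least $1/\Lambda$, so $|\Sigma_{ia|b}|\lesssim\eta^{1/4}$. Together with (12), this gives
$$\hat\beta_{i|a}/\hat\Sigma_{ib}=\Sigma_{ab}/(\Sigma_{aa}\Sigma_{bb})+O(\eta^{1/4}). \tag{13}$$

**The correlation matrix.** By (12) and (13), each off-diagonal entry $\hat R_{uv}$ has the form $\operatorname{gm}(sx,y/s)=\operatorname{gm}(x,y)$. Here $s\in[1/\Lambda,\Lambda]$, and $x$ and $y$ are within some $\zeta'\lesssim\eta^{1/4}$ of $R_{uv}$. If $|R_{uv}|>\zeta'$, then $x$ and $y$ have the same sign and $\operatorname{gm}(x,y)$ lies between them. Otherwise $|\operatorname{gm}(x,y)|\le2\zeta'$. In both cases the error is at most $3\zeta'$, so
$$\|\hat R-R\|_{\max}\lesssim\eta^{1/4}. \tag{14}$$

**Graph selection.** The matrix $\Omega=R^{-1}$ has entries $\Theta_{ij}\sqrt{\Sigma_{ii}\Sigma_{jj}}$. Its rows and columns have $\ell_1$ norm $O(1)$, its diagonal entries are at least one, and $|\Omega_{ij}|\ge\Lambda^{-2}$ on edges. By (14), its $k$th column $\omega_k$ is feasible in Step 3. Hence the solution satisfies $\|\hat\omega_k\|_1\lesssim1$, and
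$$\|\hat\omega_k-\omega_k\|_\infty=\big\|\Omega\big[(\hat R\hat\omega_k-e_k)+(R-\hat R)\hat\omega_k\big]\big\|_\infty\lesssim\eta^{1/8}.$$
Step 3 therefore returns $\mathcal G$. Writing $\pi_0$ for the edge weights of $\Pi_0$, we also have $\|\pi^{(0)}-\pi_0\|_\infty\lesssim\eta^{1/8}$.

### B.3 Refining the weights

**Definition of $F$.** For distinct nodes $v,u$, let $w(v,u)$ maximize $d_v(w,u)$ among the nodes $w$ that form a strong pair with $v$. This can be computed from the recovered graph. By Lemma 2, the maximum exceeds $L/2$. For a symmetric matrix $M$ and distinct $u,v$ in the same group, put
$$b_{u|v}=M_{uw}/M_{vw},\qquad w=w(v,u).$$

Fix an edge $e=\{i,j\}$ with $i<j$. Let $S$ consist of $i$, $j$ and their neighbors, so $|S|\le2\Lambda^4\le\Lambda^5$. Take a maximum-weight spanning tree of the complete graph on $S$, with weights $|\hat R_{uv}|$ for $u<v$, and root it at $i$. Set $t_i=1$. For a parent $u$ with child $v$, define $t_v$ by
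$$\frac{t_v}{t_u}=\frac{b_{v|u}}{b_{u|v}}\quad\text{if } u,v \text{ share a group},\qquad\quad t_ut_v=\frac{M_{uv}M_{vw}}{b_{w|u}},\ \ w=w(v,u),\quad\text{otherwise}. \tag{15}$$
Define an $S\times S$ matrix $K$ by $K_{vv}=t_v$, by $K_{uv}=M_{uv}$ for opposite $u,v$, and by $K_{uv}=b_{u|v}t_v$ for the other pairs. With $N=K^{-1}$ and the principal square root, set
$$F_e(M)=N_{ij}\big/\sqrt{N_{ii}N_{jj}}.$$
The nodes $w(v,u)$ and the trees are chosen once and then held fixed.

The map $F$ uses only across-group entries of $M$. It also satisfies
$$F(DMD)=F(M)\qquad\text{for every positive diagonal } D. \tag{16}$$
Indeed, multiplying $D$ by reciprocal constants on the two groups changes no across-group entry, so for the edge $e$ we may assume that $D_{ii}=1$. Replacing $M$ by $DMD$ then multiplies $b_{u|v}$ by $D_{uu}/D_{vv}$ and $t_v$ by $D_{vv}^2$. Thus $K$ becomes $DKD$, and $F_e$ is unchanged.

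**Tree edges have large correlations.** The nodes $i$ and $j$ have no neighbors outside $S$. By the Schur complement formula, $(R_{SS})^{-1}$ therefore agrees with $\Omega_{SS}$ in rows $i$ and $j$.

Split $S$ into any two nonempty parts $S_1,S_2$. Some edge of $\mathcal G$ at $i$ or $j$ crosses the split, so the off-diagonal block of $(R_{SS})^{-1}$ has norm at least $\Lambda^{-2}$. This block equals
$$-(R_{S_1S_1})^{-1}R_{S_1S_2}\,[(R_{SS})^{-1}]_{S_2S_2}.$$
Since $\lambda_{\min}(R)\ge\Lambda^{-2}$, its norm is at most $\Lambda^9\|R_{S_1S_2}\|_{\max}$. Thus every split is crossed by a pair with $|R_{uv}|\ge\Lambda^{-11}$. Each edge of a maximum-weight spanning tree is a heaviest pair across the split that it induces. By (14), every tree edge therefore has $|\Sigma_{uv}|\gtrsim1$.

**Uniform accuracy of $F$.** Let $r=\Lambda^{-c_1}$, where the absolute constant $c_1$ is large and is chosen before $C_0$. For $\pi\in\mathbb C^{\mathcal E}$ with $\|\pi-\pi_0\|_\infty\le r$, put
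$$\Theta'=D_0\Pi(\pi)D_0,\qquad \Sigma'=(\Theta')^{-1},\qquad D_0=\operatorname{diag}(\Theta)^{1/2}.$$
The degree bound gives $\|\Theta'-\Theta\|_2\le\Lambda^5r$, and so $\|\Sigma'-\Sigma\|_2\lesssim r$. For large $c_1$, the following therefore hold:

- Lemma 1 applies to $\Theta'$, and $\|(\Sigma'_{SS})^{-1}\|_2\lesssim1$.
- $|\Sigma'_{uv}|\gtrsim1$ on strong pairs, on tree edges and on the diagonal.
- The diagonal entries of $\Sigma'$ have argument in $[-1/10,1/10]$.

Let $M$ be any complex symmetric matrix whose across-group entries are within $\eta$ of those of $\Sigma'$. We claim that $F$ is holomorphic near $M$ and that
$$\|F(M)-\pi\|_\infty\lesssim\eta. \tag{17}$$

By (8), $b_{u|v}=\Sigma'_{uv}/\Sigma'_{vv}+O(\eta)$. In the second case of (15), another use of (8) gives $b_{w|u}=\Sigma'_{wv}\Sigma'_{vu}/(\Sigma'_{vv}\Sigma'_{uu})+O(\eta)$. Every factor on the right sides of (15) thus has modulus between $\Lambda^{-c}$ and $\Lambda^c$. These right sides equal $\Sigma'_{vv}/\Sigma'_{uu}$ and $\Sigma'_{uu}\Sigma'_{vv}$, respectively, up to a factor $1+O(\eta)$.

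Let $Q$ be the diagonal matrix on $S$ with entries $(\Sigma'_{ii})^{-1/2}$ on the group of $i$ and $(\Sigma'_{ii})^{1/2}$ on the other group. Multiplying along at most $\Lambda^5$ tree edges gives $t_v=Q_{vv}^2\Sigma'_{vv}(1+O(\eta))$. Consequently, in spectral norm,
$$K=Q\Sigma'_{SS}Q+O(\eta),\qquad N=Q^{-1}(\Sigma'_{SS})^{-1}Q^{-1}+O(\eta).$$
Rows $i$ and $j$ of $(\Sigma'_{SS})^{-1}$ agree with those of $\Theta'_{SS}$. Hence $N_{ii}N_{jj}$ lies in the right half-plane and has modulus $\gtrsim1$. The factors from $Q$ cancel in $F_e$, leaving $F_e(M)=\pi_e+O(\eta)$. No denominator vanishes, so $F$ is holomorphic near $M$. This proves the claim.

**Contraction.** Define $\Delta(\pi)=F(\Pi(\pi)^{-1})-\pi$. By (16) and (17), $\Delta$ is holomorphic and $\|\Delta(\pi)\|_\infty\lesssim\eta$ on the polydisc $\|\pi-\pi_0\|_\infty\le r$. Cauchy's estimate along complex lines shows that, on the polydisc of radius $r/2$, its Lipschitz constant in $\ell_\infty$ is $O(\eta/r)$. This is at most $1/2$ for large $C_0$.

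If $\varepsilon>0$, consider $z\mapsto F_e(\Sigma+z(\hat\Sigma-\Sigma)/\varepsilon)-F_e(\Sigma)$. This function vanishes at zero, and by (17) it is holomorphic and $O(\eta)$ for $|z|\le\eta$. The Schwarz lemma at $z=\varepsilon$ gives $\|F(\hat\Sigma)-F(\Sigma)\|_\infty\lesssim\varepsilon$. The same bound is trivial if $\varepsilon=0$.

Finally, $\pi^{(t+1)}=F(\hat\Sigma)-\Delta(\pi^{(t)})$ and $\pi_0=F(\Sigma)-\Delta(\pi_0)$. For large $C_0$, the starting point lies in the polydisc of radius $r/2$ and $\|F(\hat\Sigma)-F(\Sigma)\|_\infty\le r/4$. By induction all iterates stay in that polydisc, and
$$\|\pi^{(t+1)}-\pi_0\|_\infty\le O(\varepsilon)+\tfrac12\|\pi^{(t)}-\pi_0\|_\infty .$$
After $\lceil\log_2n\rceil$ iterations the error is at most $O(\varepsilon)+1/n$. This proves the first bound in (4). The second follows because $\hat\Pi-\Pi_0$ is supported on the edges. ∎

## C Proof of Theorem 2

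We first show that correlations do not cancel along paths that avoid short cycles.

**Lemma 3.** *Let AS1 and AS2 hold. Let $v_0,\dots,v_m$ be a path, $m\ge1$, none of whose edges lies on a cycle of length at most $\ell$. If $\ell\ge C\chi m\log\Lambda$, then $|\Sigma_{v_0v_m}|\ge\Lambda^{-3m-1}$.*

*Proof.* Let $\Sigma^{(k)}$ be the inverse of the matrix obtained from $\Theta$ by deleting rows and columns $v_0,\dots,v_{k-1}$. Put $g_k=|\Sigma^{(k)}_{v_kv_m}|$. The diagonal entries of $\Sigma^{(k)}$ are at least $1/\Lambda$, so $g_m\ge1/\Lambda$. For $k<m$, block inversion gives
$$\Sigma^{(k)}_{v_kv_m}=-\Sigma^{(k)}_{v_kv_k}\sum_{u\notin\{v_0,\dots,v_k\}}\Theta_{v_ku}\,\Sigma^{(k+1)}_{uv_m}.$$
A neighbor $u\ne v_{k+1}$ of $v_k$ has $d_{v_k}(u,v_{k+1})>\ell-2$, and hence $d_{v_k}(u,v_m)>\ell-m-1$. By Lemma 1, such neighbors contribute at most
$$2\Lambda^6e^{-(\ell-m-1)/(2\chi)}\le\tfrac12\Lambda^{-3m}$$
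to the sum. Thus $g_k\ge\Lambda^{-1}(\Lambda^{-1}g_{k+1}-\frac12\Lambda^{-3m})$. Downward induction gives $g_k\ge\Lambda^{-3(m-k)-1}$. ∎

**Upper bound.** Let $\gamma$ be the girth. Fix a node $v$ and three of its neighbors. Through each neighbor, follow a nonbacktracking path of length $h+1$ from $v$ to a node $u$. By the girth assumption, $\operatorname{dist}(u,v)=h+1$. The ball of radius $h$ around $u$ therefore avoids $v$, and it contains a node $w$ opposite to $v$.

This $w$ is joined to $v$ by a path of length at most $2h+1$ through the chosen neighbor. Lemma 3 gives $|\Sigma_{vw}|\ge\Lambda^{-10h}$. The three nodes so obtained have pairwise $d_v$-distance at least $\gamma-4h-2$. Hence AS1 to AS3 hold with $\Lambda^{10h}$ in place of $\Lambda$ and $L=\gamma-4h-3$. Theorem 1 gives (a). The same argument works with any integer upper bound on the depth in place of $h$.

**Lower bound.** Write $\Sigma=\Sigma_{\rm in}+\Sigma_{\rm out}$, where $\Sigma_{\rm out}$ holds the across-group entries. Add Gaussian bias with the block-diagonal covariance $2\bar kI-\Sigma_{\rm in}$, which lies between $0$ and $2\bar kI$. The data then have covariance
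$$\Gamma=2\bar kI+\Sigma_{\rm out}, \tag{18}$$
whose spectrum lies in $[\bar k,3\bar k]$.

Let $U$ be a set of $m\ge2$ nodes of one group, each at distance at least $D$ from the other group. We have $\Sigma=\underline k\sum_{t\geq0}(I-\underline k\Theta)^t$ and $\|I-\underline k\Theta\|_2\le1-1/\chi$. Only terms with $t\ge D$ contribute to the rows of $\Sigma_{\rm out}$ indexed by $U$. Each of these rows therefore has Euclidean norm at most $\bar ke^{-D/\chi}$.

Fix $u_0\in U$. For each $u\in U$, exchange the nodes $u_0$ and $u$ in the model and in the bias, and let $\Gamma_u$ be the resulting data covariance. Then $\|\Gamma_u-\Gamma\|_F^2\le16\bar k^2e^{-2D/\chi}$. The eigenvalues $\mu$ of $\Gamma^{-1/2}\Gamma_u\Gamma^{-1/2}$ are at least $1/3$, and $\mu-1-\log\mu\le(\mu-1)^2$ in that range. Thus
$$\operatorname{KL}\big(\mathcal N(0,\Gamma_u)\,\|\,\mathcal N(0,\Gamma)\big)\le\frac{\|\Gamma_u-\Gamma\|_F^2}{2\bar k^2}\le8e^{-2D/\chi}.$$

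The $m$ graphs are distinct. Otherwise $\mathcal G$ would have a nontrivial automorphism moving at most three nodes. A moved node has at most one fixed neighbor, since it shares its fixed neighbors with its image and there are no 4-cycles. So each moved node has at least two moved neighbors. The moved nodes would then form a triangle, contrary to the girth assumption.

For uniformly random $u$, the mutual information between $u$ and the sample is at most $8ne^{-2D/\chi}$. By Fano's inequality, success probability $0.9$ requires it to be at least $0.9\log m-0.33\ge0.4\log m$. Therefore
$$n\ge\tfrac1{20}\,e^{2D/\chi}\log m .$$
Taking $U$ to be the larger group gives $n\ge c\log p$. This also settles the case $h=1$. If $h\ge2$, take a node at distance $h$ from the other group together with one of its neighbors. Then $D=h-1$, and $n\ge ce^{2h/\chi}$ since $\chi\ge1$. ∎

## D Proof of Corollary 1

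**Node-wise parity.** If a node had no opposite neighbor, one side of (1) would vanish. The other side would be a nonempty sum of nonzero terms of one sign. Hence $h=1$, and Theorem 2(a) applies.

**Independent attributes.** Let $\bar h=\lceil\log_2(2\log_2p)\rceil$. By the girth and degree assumptions, every ball of radius $\bar h$ contains at least $2^{\bar h}\ge2\log_2p$ nodes besides its center. They all share the group of the center with probability at most $p^{-2}$. So $h\le\bar h$ with probability at least $1-1/p$. Apply Theorem 2(a) with this upper bound.

**Random across-group ties.** Put $\ell=\lfloor\log p/(20\log(4D))\rfloor$. Taking $c$ small in (iii) ensures that $\ell\ge C\chi\log\Lambda$ for any prescribed $C$. In particular, $\ell\geq1$ and $4D\le p^{1/20}$.

The number of opposite neighbors of a node is binomial with mean $d/2\ge1.5\log p$. It is at most four with probability $O(p^{-3/2}\log^4p)$, and it exceeds $3D$ with probability at most $2^{-3D}$. With probability tending to one, it therefore lies between $5$ and $3D$ for every node.

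Fix $v$. Condition on the graph with $v$ deleted, assumed to have maximum degree at most $4D$. Condition also on the number of opposite neighbors of $v$, assumed to lie between $5$ and $3D$. These neighbors form a uniform sample without replacement, and we reveal them one at a time. Call one *bad* if it is within $d_v$-distance $2\ell$ of a within-group neighbor of $v$ or of a previously revealed neighbor. At each step this has conditional probability at most
$$\frac{(4D)^{2\ell+2}}{p/2-3D}\le4p^{-4/5}.$$
Two bad neighbors occur with probability at most $16(3D)^2p^{-8/5}\le16p^{-3/2}$. By a union bound, with probability tending to one every node has at most one bad neighbor.

The other opposite neighbors of $v$ are pairwise more than $2\ell$ apart, so the bad one is within $\ell$ of at most one of them. Thus at least three opposite neighbors are at $d_v$-distance more than $\ell$ from every other neighbor of $v$. Their edges to $v$ lie on no cycle of length at most $\ell$. Lemma 3 with $m=1$ gives AS3 with $\Lambda^4$ in place of $\Lambda$ and $L=\ell$, and Theorem 1 applies.

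For an Erdős–Rényi graph, condition on the within-group edges. Their maximum degree is at most $D=3d$ with probability tending to one. ∎

## E Proofs of Propositions 1 and 2

**Proposition 1.** For a matrix $X$, let $\bar X$ be the average of $PXP^\top$ over all permutation matrices $P$ that preserve the groups. This averaging is an orthogonal projection for the trace inner product, and it does not increase the spectral norm.

The matrix $W$ is the block-diagonal part of $\Theta_0$ minus its diagonal. Both parts lie between $0$ and $I/\underline k$, so $\|W\|_2\le1/\underline k$. Each of the two diagonal blocks of $\bar W$ is a multiple of $\mathbf 1\mathbf 1^\top-I$, whose squared Frobenius norm is at most twice its squared spectral norm. Hence $\|\bar W\|_F^2\le4/\underline k^2$, and $\nu:=\|W-\bar W\|_F$ satisfies
$$\tfrac34\|W\|_F^2\le\nu^2\le p/\underline k^2 .$$

Let the bias have covariance $t(\|W\|_2I+W)$, where $t=3\chi p/\nu^2$. This matrix is block diagonal and positive semidefinite, and it obeys the stated norm bound.

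Compare $\Theta^*$ with each $P\Theta^*P^\top$ in (2) and average over $P$. Since $\Phi$ is invariant, this gives $\langle\Gamma-\bar\Gamma,\Theta^*\rangle\le0$. On the other hand, $\Gamma-\bar\Gamma=(\Sigma_0-\bar\Sigma_0)+t(W-\bar W)$, so
$$\langle\Gamma-\bar\Gamma,\Theta_0\rangle\ge t\nu^2-\|\Sigma_0\|_F\|\Theta_0\|_F\ge2\chi p,\qquad \|\Gamma-\bar\Gamma\|_F\le\bar k\sqrt p+t\nu\le\frac{4\chi p}{\nu}.$$
The Cauchy–Schwarz inequality now gives $\|\Theta_0-\Theta^*\|_F\ge\nu/2\ge\|W\|_F/3$. ∎

**Proposition 2.** Identify each group with $\mathbb Z_{p/2}$. Let $X$ and $Y$ be $1/16$ times the circulant adjacency matrices with offsets $\{\pm1,\pm2\}$ and $\{\pm3,\pm4\}$, respectively. Set
$$\Theta_1=\begin{pmatrix}I-X&-X\\-X&I-Y\end{pmatrix},\qquad \Theta_2=\begin{pmatrix}I-Y&-X\\-X&I-X\end{pmatrix}.$$
Every node has four neighbors in each group, all of weight $-1/16$. So (1) holds and the spectra lie in $[1/2,3/2]$. The within-group edge sets of the two models are disjoint.

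Circulant matrices commute. Both inverses therefore have the across-group block $X\big((I-X)(I-Y)-X^2\big)^{-1}$. The biases leading to (18), with $\bar k=2$, produce the same Gaussian law. ∎

## F Limitations and Future Work

Our model assumes that the groups are known and that across-group covariances are unbiased. The second requirement can be relaxed slightly. The proof in Appendix B uses the data only through $\varepsilon$, so an across-group bias of at most $\varepsilon_0\le\Lambda^{-C}$ per entry preserves exact graph recovery and adds at most $\Lambda^C\varepsilon_0$ to the entrywise error.

AS3 excludes nodes of degree below three, and it excludes graphs that are lattices throughout. Proposition 2 shows that it cannot simply be dropped, but we do not claim that it is the weakest possible condition. We leave open whether two witnesses suffice and whether generic weights permit recovery without local separation. The two bounds in Theorem 2 have different constants in the exponent. Finally, we have not optimized the powers of $\Lambda$ or tested the algorithm numerically.
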